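# A short proof of the posterior convergence rate of a Dirichlet process mixture model for compositional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrientos, Jara and Wehrhahn obtained a nearly minimax posterior rate for a Dirichlet process mixture on the simplex, for strictly positive $\alpha$-Hölder densities, $\alpha\le 1$, and a prior on the order that decays exponentially in the number of components. We give a short, self-contained proof in which one likelihood inequality replaces tests, entropy bounds and small-ball estimates. The baseline masses of the grid cells must obey a polynomial lower bound, as they do when the baseline density is bounded away from zero. We show that pointwise positivity of that density is not enough. Under the same assumptions, the method also improves the rate by a factor $\sqrt{\log n}$.

*Keywords:* Simplex, Bernstein polynomials, Posterior contraction, Dirichlet moments.

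## 1 Introduction

Compositional data take values in the simplex $\Delta_d=\{\mathbf y\in[0,1]^d:|\mathbf y|\le 1\}$, where $|\mathbf y|=y_1+\dots+y_d$. Barrientos et al. (2015) modelled their density by a random Bernstein polynomial. Barrientos et al. (2016) then tied the polynomial's coefficients together in blocks, as Kruijer & van der Vaart (2008) had done on the interval and the square. Their main result, Theorem 2, gives the posterior rate

$$\epsilon_n=\frac{(\log n)^{(4\alpha+d)/(4\alpha+2d)}}{n^{\alpha/(2\alpha+d)}}\tag{1}$$

at a strictly positive density $f$ that is $\alpha$-Hölder for some $\alpha\in(0,1]$, meaning that $|f(\mathbf x)-f(\mathbf y)|\le L\|\mathbf x-\mathbf y\|_2^\alpha$ on $\Delta_d$ for a constant $L$. Their proof rests on a general rate theorem based on tests and on a Dirichlet small-ball estimate (Ghosal, 2001). It also uses a comparison of Kullback–Leibler and Hellinger neighbourhoods (Ghosal et al., 2000), a packing bound (Ghosal & van der Vaart, 2001), and the approximation theorem of Barrientos et al. (2015).

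Other arguments exist for related priors. Walker et al. (2007) treat Bernstein polynomials on $[0,1]$ without tests, but still use coverings and prior mass estimates. Binette & Guillotte (2019) give a general rate theorem under a small-ball condition. Both assume a lighter prior tail for the order than the one considered here. Fractional posteriors need no entropy condition (Bhattacharya et al., 2019), but they differ from the ordinary posterior.

We derive (1) from a single deterministic inequality: the likelihood of a mixture with at most $m^d$ components is at most $n^{cm^d}$ times the marginal likelihood. Applied to one good approximation of $f$, it bounds the denominator in Bayes' formula. Applied to the remaining mixtures, it lets us replace the likelihood ratio by its square root, whose expectation is explicit. Beyond the formula for Dirichlet moments, only elementary probability is used.

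Both devices have a history. The inequality is proved by the term-by-term comparison that Cover & Ordentlich (1996) used for universal portfolios. The square-root step goes back to the consistency argument of Walker & Hjort (2001); see Bariletto & Walker (2026) for recent consistency results based on the largest likelihood ratio. Our simplification is to let the same inequality control both parts of Bayes' formula.

Two points in Barrientos et al. (2016) require correction. First, their assumption of a "strictly positive" baseline density must be read quantitatively, for example as a positive lower bound. We prove the theorem under a weaker condition than that, and show that it is false under pointwise positivity alone. Second, their approximation result fails at the boundary already for $d=2$, so we use different weights. Section 2 states the results. Sections 3.1 and 3.2 contain the entire proof of (1). Sections 3.3 and 3.4, which that proof does not use, give a sharper rate and the counterexample.

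## 2 The mixture model and its properties

Write $(a)_l=a(a+1)\cdots(a+l-1)$, with $(a)_0=1$. For an integer $m\ge1$, let

$$I_m=\{\mathbf j\in\{0,1,\dots\}^d:|\mathbf j|\le m-1\},$$

a set with $(m)_d/d!\le m^d$ elements. The set $\Delta_d^0=\Delta_d\cap(0,1]^d$ is partitioned by the cells

$$Q_{m,\mathbf j}=\big(\mathbf j/m+(0,1/m]^d\big)\cap\Delta_d^0,\qquad \mathbf j\in I_m.$$

Put $k=m^2$. For $\mathbf t\in I_k$, let $\psi_{k,\mathbf t}$ be the Dirichlet density with parameters $(t_1+1,\dots,t_d+1,k-|\mathbf t|)$. For other integer vectors $\mathbf t$, let $\psi_{k,\mathbf t}\equiv d!$ be the uniform density. Given a probability vector $\mathbf w$ on $I_m$, define the densities

$$\phi_{m,\mathbf j}=m^{-d}\sum_{\mathbf t:\,\lfloor\mathbf t/m\rfloor=\mathbf j}\psi_{k,\mathbf t},\qquad p_{m,\mathbf w}=\sum_{\mathbf j\in I_m}w_{\mathbf j}\,\phi_{m,\mathbf j},\tag{2}$$

where the floor is taken in each coordinate. When $w_{\mathbf j}=G(Q_{m,\mathbf j})$, the mixture $p_{m,\mathbf w}$ is the density $\tilde b_{k,G}$ of Barrientos et al. (2016), with indices shifted to start at zero.

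**Theorem 1.** *Let $f$ be a strictly positive $\alpha$-Hölder density on $\Delta_d$, with $\alpha\in(0,1]$. For the weights $w_{\mathbf j}\propto f(\mathbf j/m)$,*

$$\|p_{m,\mathbf w}-f\|_\infty=O(m^{-\alpha}).$$

The prior $\Pi$ draws $m$ with probabilities $\rho_m$ and, independently, a Dirichlet process $G\sim DP(MG_0)$, where $M>0$ and $G_0$ is a probability measure on $\Delta_d^0$. It then sets $w_{\mathbf j}=G(Q_{m,\mathbf j})$. Given $m$, therefore, $\mathbf w$ is Dirichlet with parameters $a_{\mathbf j}=MG_0(Q_{m,\mathbf j})$. We assume that there are positive constants $B_1,B_2,\beta_1,\beta_2,b$ such that, for all $m\ge1$ and $\mathbf j\in I_m$,

$$B_1e^{-\beta_1m^d}\le\rho_m\le B_2e^{-\beta_2m^d},\tag{3}$$

$$G_0(Q_{m,\mathbf j})\ge m^{-b}.\tag{4}$$

Condition (3) is the original condition on the law of $k$. Since $Q_{m,\mathbf j}\supseteq(\mathbf j+\Delta_d^0)/m$, condition (4) holds whenever $G_0$ has a density bounded away from zero, and in particular when the density is continuous and strictly positive on $\Delta_d$.

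Let $H^2(p,f)=\int(\sqrt p-\sqrt f)^2$ be the squared Hellinger distance.

**Theorem 2.** *Let $\mathbf y_1,\dots,\mathbf y_n$ be independent with law $F$, whose density $f$ is strictly positive and $\alpha$-Hölder on $\Delta_d$, with $\alpha\in(0,1]$. If (3) and (4) hold and $\epsilon_n$ is given by (1), then for every sufficiently large constant $C$,*

$$\Pi\{H(p_{m,\mathbf w},f)\ge C\epsilon_n\mid\mathbf y_1,\dots,\mathbf y_n\}\longrightarrow0$$

*in mean, and hence in $F^n$-probability.*

Counting only the occupied mixture components gives more.

**Theorem 3.** *Under the assumptions of Theorem 2, its conclusion holds with $\epsilon_n$ replaced by $\delta_n=\epsilon_n/\sqrt{\log n}=(\log n/n)^{\alpha/(2\alpha+d)}$.*

The last result shows that (4) cannot be replaced by pointwise positivity of the baseline density.

**Proposition 1.** *Let $d=\alpha=1$ and $f(y)=e^y/(e-1)$, and assume (3). There is a $G_0$ with a continuous, strictly positive density on $\Delta_1^0=(0,1]$ for which the conclusion of Theorem 2 fails for every $C$.*

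## 3 Proofs

### 3.1 Proof of Theorem 1

We use Bernstein's probabilistic representation, as do Barrientos et al. (2015, 2016). Fix $\mathbf y\in\Delta_d$, and let $\mathbf T$ consist of the first $d$ counts in $k-1$ multinomial trials with probabilities $(\mathbf y,1-|\mathbf y|)$. Then

$$\psi_{k,\mathbf t}(\mathbf y)=(k)_d\Pr(\mathbf T=\mathbf t),\qquad\mathbf t\in I_k.$$

Every $\mathbf t\in I_k$ occurs in exactly one block in (2), because $\lfloor\mathbf t/m\rfloor\in I_m$. The number of remaining, uniform, terms is $\{m^d(m)_d-(m^2)_d\}/d!=O(m^{2d-1})$. With $\mathbf X=\lfloor\mathbf T/m\rfloor/m\in\Delta_d$, it follows that, uniformly in $\mathbf y$,

$$g(\mathbf y):=m^{-d}\sum_{\mathbf j\in I_m}f(\mathbf j/m)\,\phi_{m,\mathbf j}(\mathbf y)=\frac{(k)_d}{k^d}\,Ef(\mathbf X)+O(1/m)=Ef(\mathbf X)+O(1/m).$$

For each coordinate,

$$|X_i-T_i/k|\le \frac1m,\qquad E(T_i/k-y_i)^2=\frac{(k-1)y_i(1-y_i)+y_i^2}{k^2}\le\frac1{m^2}.$$

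Hence $E\|\mathbf X-\mathbf y\|_2^2\le4d/m^2$, and Jensen's inequality gives $|Ef(\mathbf X)-f(\mathbf y)|\le L(4d/m^2)^{\alpha/2}$. Thus $\|g-f\|_\infty=O(m^{-\alpha})$, and so $\int g=1+O(m^{-\alpha})$. Since $p_{m,\mathbf w}=g/\int g$, the theorem follows. ∎

*Remark.* Theorem 1 of Barrientos et al. (2016) asserts the same bound for $w_{\mathbf j}=F(Q_{m,\mathbf j})$. Those weights are too small on cells cut by the face $|\mathbf y|=1$. For $d=2$ and $f\equiv2$, the cell indexed by $(m-1,0)$ has mass $m^{-2}$, so $p_{m,\mathbf w}(1,0)=k(k+1)/m^4+O(1/m)$ tends to $1$ rather than $2$.

### 3.2 Proof of Theorem 2

From now on $E$ denotes expectation under $F^n$, and $n$ is large. The positive constants $c_0,c_1,\dots$ do not depend on $n$, $m$, $\mathbf w$ or $C$. Put

$$R(m,\mathbf w)=\prod_{i=1}^n\frac{p_{m,\mathbf w}(\mathbf y_i)}{f(\mathbf y_i)},\qquad Z=\int R\,d\Pi.$$

The posterior $\Pi_n$ has density $R/Z$ with respect to $\Pi$. By independence, for fixed $(m,\mathbf w)$ and $H=H(p_{m,\mathbf w},f)$,

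$$ER=1,\qquad E\sqrt R=(1-H^2/2)^n\le e^{-nH^2/2}.\tag{5}$$

*The likelihood inequality.* We claim that, for every sample, every $m\le n$ and every $\mathbf w$,

$$R(m,\mathbf w)\le n^{c_1m^d}Z.\tag{6}$$

Expand the product over label sequences $z=(z_1,\dots,z_n)\in I_m^n$:

$$R(m,\mathbf w)=\sum_z\mathbf w^z\,\Phi_m(z),\qquad\mathbf w^z=\prod_{i=1}^nw_{z_i},\qquad\Phi_m(z)=\prod_{i=1}^n\frac{\phi_{m,z_i}(\mathbf y_i)}{f(\mathbf y_i)}.\tag{7}$$

Let $n_{\mathbf j}$ count the occurrences of $\mathbf j$ in $z$, and let $K(z)$ be the number of distinct labels. If $n_{\mathbf j}\ge1$, then (4) gives

$$(a_{\mathbf j})_{n_{\mathbf j}}\ge a_{\mathbf j}(n_{\mathbf j}-1)!\ge Mn^{-b-1}\,n_{\mathbf j}!.$$

Also $(M)_n/n!\le\prod_{i\le n}(1+M/i)\le(en)^M$. By the Dirichlet moment formula, the prior mean of $\mathbf w^z$ given $m$ is

$$\pi_m(z)=\frac{\prod_{\mathbf j}(a_{\mathbf j})_{n_{\mathbf j}}}{(M)_n}\ \ge\ n^{-c_0K(z)}\,\frac{\prod_{\mathbf j}n_{\mathbf j}!}{n!}\ \ge\ n^{-c_0K(z)}\,\mathbf w^z.\tag{8}$$

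The last inequality holds for every $\mathbf w$, because a multinomial probability is at most one. Multiplying by $\rho_m\Phi_m(z)\ge0$, summing over $z$ and using $K(z)\le m^d$, we obtain

$$Z\ge\rho_m\sum_z\pi_m(z)\Phi_m(z)\ge\rho_m\,n^{-c_0m^d}R(m,\mathbf w).$$

The lower bound in (3) now gives (6).

*The denominator.* Set

$$r=\big\lceil(n/\log n)^{1/(2\alpha+d)}\big\rceil,\qquad u=r^d\log n.$$

Then $nr^{-2\alpha}\le u=o(n)$ and $u\log n\sim n\epsilon_n^2$. Let $q=p_{r,\mathbf w^*}$ be the approximation from Theorem 1. For large $n$ we have $q\ge\frac12\min f>0$, so

$$E\frac1{R(r,\mathbf w^*)}=\Big(\int\frac{f^2}q\Big)^n=\Big(1+\int\frac{(f-q)^2}q\Big)^n\le e^{c_2nr^{-2\alpha}}\le e^{c_2u}.$$

By (6), $E(1/Z)\le e^{(c_1+c_2)u}$. With $c_3=c_1+c_2+1$, Markov's inequality yields

$$F^n\{Z<e^{-c_3u}\}\le e^{-u}.\tag{9}$$

*The numerator.* Put $D=(c_3+1)/\beta_2$. Summing the upper bound in (3) gives

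$$e^{c_3u}\,\Pi\{m^d>Du\}=O(e^{-u}).\tag{10}$$

If $m^d\le Du$, then $m\le n$, and (6) gives

$$R/Z=\sqrt{R/Z}\,\sqrt{R/Z}\le n^{c_1Du/2}\sqrt{R/Z}.$$

Integrate $R/Z$ over $\{H\ge C\epsilon_n\}$, using this bound where $m^d\le Du$. Outside the event in (9), bound $1/Z$ by $e^{c_3u}$. Fubini's theorem and (5) give

$$E\,\Pi_n\{H\ge C\epsilon_n\}\le e^{-u}+e^{c_3u}\,\Pi\{m^d>Du\}+\exp\Big\{\frac{c_1Du\log n+c_3u-C^2n\epsilon_n^2}2\Big\}.\tag{11}$$

By (10) and $n\epsilon_n^2\sim u\log n$, the right side tends to zero whenever $C^2>c_1D$. ∎

### 3.3 Proof of Theorem 3

Keep the notation above. Fix an integer $N\ge4(c_3+1)$, and let $s=Nr^d$.

We first recall a standard Pólya urn estimate. By the equality in (8), under the law $\pi_m$ the label $z_i$ is new with conditional probability at most $M/(M+i-1)$, given the earlier labels. Put $\lambda=\sum_{i\le n}M/(M+i-1)=O(\log n)$. A union bound over sets of $s$ indices gives, uniformly in $m$,

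$$\pi_m\{K\ge s\}\le\lambda^s/s!\le(e\lambda/s)^s\le n^{-s/4}\le e^{-(c_3+1)u}.\tag{12}$$

The third inequality holds for large $n$ because $d/(2\alpha+d)\ge1/3$.

For $m^d\le Du$, let $R'$ be the part of the sum (7) with $K(z)<s$. For other $m$, let $R'=0$. Since $E\Phi_m(z)=1$, (10) and (12) imply

$$e^{c_3u}\,E\int(R-R')\,d\Pi=O(e^{-u}).$$

Summing (8) over the retained terms gives $\rho_mR'\le n^{c_0s}Z$. Hence $R'/Z\le B_1^{-1}e^{(\beta_1D+c_0N)u}\le e^{c_4u}$. As $R'\le R$,

$$R/Z\le(R-R')/Z+e^{c_4u/2}\sqrt{R/Z}.$$

Integrating as in (11),

$$E\,\Pi_n\{H\ge C\delta_n\}\le O(e^{-u})+\exp\Big\{\frac{(c_3+c_4)u-C^2n\delta_n^2}2\Big\}.$$

Since $n\delta_n^2\sim u$, this tends to zero whenever $C^2>c_3+c_4$. ∎

### 3.4 Proof of Proposition 1

For $x\in(0,1/4]$, let $S_x=\{G:G((0,2x])\le x/4\}$. We first find $\gamma(x)>0$ such that $H(p_{m,\mathbf w},f)\ge\gamma(x)$ for all $m$ and all $G\in S_x$.

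To sample $Y$ from $p_{m,\mathbf w}$, draw $\theta\sim G$ and then draw $Y$ from $\phi_{m,j}$, where $\theta\in Q_{m,j}$. Each beta density in $\phi_{m,j}$ has mean in $[j/m,(j+1)/m]$ and variance at most $m^{-2}$. Thus $E(Y-\theta)^2\le2/m^2$, and for $G\in S_x$,

$$\Pr(Y\le x)\le x/4+2/(mx)^2.$$

Since $F([0,x])\ge x/2$, the total variation distance, and hence $H$, is at least $x/8$ for all $m$ beyond a threshold depending only on $x$. For each of the finitely many other $m$, the map $\mathbf w\mapsto H(p_{m,\mathbf w},f)$ is continuous on a compact set. It never vanishes, because $f$ is not a polynomial. This gives $\gamma(x)$.

For $i\ge2$, put $x_i=2^{-i}$ and choose increasing integers $n_i$ with $i\epsilon_{n_i}\le\gamma(x_i)$. Take a continuous positive density on $(0,1]$ that decays so fast at zero that $G_0((0,2x_i])\le x_i4^{-n_i}$ for all $i\ge2$. The prior mean of $G$ is $G_0$, so Markov's inequality gives $\Pi(S_{x_i}^c)\le4^{1-n_i}$.

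The mixture with $m=1$ is uniform and $f\le2$, so $Z\ge\rho_12^{-n}$. By (5),

$$E\,\Pi_{n_i}(S_{x_i}^c)\le\rho_1^{-1}\,2^{n_i}\,4^{1-n_i}\longrightarrow0.$$

On $S_{x_i}$ we have $H\ge i\epsilon_{n_i}$. Therefore $E\,\Pi_{n_i}\{H\ge C\epsilon_{n_i}\}\to1$ for every $C$. ∎
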